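# Dynamic ε Matches Every Monotone Learned Index on Reversible Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned indexes predict the position of a key from a compact model. Chen et al. (2023) improved piecewise linear indexes by varying the error bound ε so that all segments carry a similar total error. It has remained unknown how much more could be gained by a better rule, or by models that are not piecewise linear. We answer both questions for keys whose gaps are i.i.d., exchangeable, or emitted by a reversible hidden Markov chain, with no condition on moments, mixing time or the number of hidden regimes. With high probability, every monotone model of $B$ bits is matched by $O(B+\log n\log\log n)$ linear segments, up to absolute constants and at all error thresholds at once. This holds even if the model family was designed for the key distribution. For mean absolute error, equalizing the segment errors attains the guarantee with $O(B)$ segments, whereas every fixed ε can lose a polynomial factor.

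## 1 Introduction

A learned index maps a key to an estimated position and then searches near the estimate (Kraska et al., 2018). Any model can supply the estimate, yet many successful designs use only linear segments with a common error bound ε (Galakatos et al., 2019; Ferragina & Vinciguerra, 2020).

Chen et al. (2023) observed that a common ε wastes space when the data differ between localities. They proposed to keep the total error of a segment, $SegErr$, roughly constant instead. Their analysis estimates this quantity for one algorithm under i.i.d. gaps of finite variance. The improved trade-off between size and error is shown experimentally.

This leaves open how close the resulting trade-off is to the best possible one. The question is most pressing on the data that motivate dynamic ε. If keys pass through quiet and bursty regimes, a model that understands those regimes might be far smaller than any list of segments.

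We show that this cannot happen when the regimes evolve reversibly. Our contributions are as follows.

- We prove that linear segments with dynamic ε match the whole error distribution of every monotone model, using a constant number of segments per bit of that model, plus a small additive term (Theorems 1 and 2).
- We prove that equalizing $SegErr$ attains this guarantee for mean absolute error, in near-linear time and without knowing the distribution (Theorem 3). A version that only passes bounds $\epsilon_i$ to a standard ε-bounded fitter loses a logarithmic factor (Theorem 4).
- We show that the number of segments has the right order, and that monotonicity, reversibility and varying ε are each needed (Section 4).

## 2 Background

**ε-bounded Linear Approximation.** For i.i.d. gaps with mean $\mu$ and variance $\sigma^2$, a segment covers on the order of $(\mu\epsilon/\sigma)^2$ keys (Ferragina et al., 2020). Chen & Zhang (2026) give the exact constant for the optimal fitter, assuming a finite third moment. These results describe what segments achieve, but not what other models could achieve.

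**Lower Bounds.** Zeighami & Shahabi (2024) bound the size of arbitrary models on a worst-case dataset. Croquevielle et al. (2026) obtain distribution-dependent bounds for i.i.d. keys and specified classes of piecewise models. Our bound applies to arbitrary monotone models and to the dataset actually drawn.

The closest results in probability concern particular processes. For Brownian motion, splines with $k$ free knots and codes of $k$ bits both have error of order $k^{-1/2}$ (Creutzig et al., 2007; Dereich et al., 2003). Aurzada & Dereich (2009) obtain coding rates for Lévy processes. We compare splines with codes directly, without computing either rate, which allows dependent gaps and arbitrary tails.

**Tools.** Theorem 1 uses a Cauchy–Schwarz step familiar from reflection positivity (Fröhlich et al., 1978). Lemma 1 adapts the doubling argument of Hyers (1941), in the spirit of approximate linearity testing (Ergün et al., 2001). Equal-error partitions are classical (DeVore, 1998). Theorem 4 pairs forward and backward martingales, an idea of Lyons & Zheng (1988).

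## 3 Optimality of Dynamic ε

### 3.1 Problem Formulation and Motivation

The keys are reals $x_1<\dots<x_n$, with $n\ge16$ and gaps $G_i=x_{i+1}-x_i$. For a model $f$, write
$$e_f(i)=|f(x_i)-i|,\qquad H_f(\epsilon)=\#\{i:e_f(i)>\epsilon\},\qquad MAE(f)=\frac1n\sum_i e_f(i).$$

An *$N$-segment index* divides $[n]$ into at most $N$ intervals and uses one affine function on each. Each segment has its own maximum error $\epsilon_i$.

A *$B$-bit family* $\mathcal F$ is any set of at most $2^B$ nondecreasing functions $\mathbb R\to\mathbb R$. It may depend on $n$ and on the law of the keys. Training may inspect all keys and select any member, and neither training nor evaluation has a time limit.

This also covers non-monotone indexes that return a valid search window for every query, which is the interface of Marcus et al. (2020). Suppose $0\le lo(x)\le \mathrm{rank}(x)\le hi(x)\le n$ for all $x$. Then $f(x)=\sup_{u\le x}lo(u)$ is nondecreasing, and its error at each key is at most the width of that key's window.

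Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and logarithms are binary.

### 3.2 Data Model

A *comparison* $T=(a,d;b,c)$ consists of positions with $a+d=b+c$ and $\{a,d\}\ne\{b,c\}$. It *holds* if
$$x_a+x_d>x_b+x_c .$$
Its *parity* is that of $a+d$, and its *hull* is the smallest interval containing its positions. If these positions are sorted as $i<j\le k<l$, then $T$ predicts which of $x_j-x_i$ and $x_l-x_k$ is larger. Both spans contain the same number of gaps.

**Definition.** Random keys are *κ-fair* if there is a parity $p$ such that, for every $m$, any $m$ comparisons of parity $p$ with disjoint hulls all hold with probability at most $2^{(\kappa-m)/2}$.

**Theorem 1.** *The keys are 0-fair in each of the following cases.*

1. *The gaps are exchangeable, for example i.i.d. (either parity).*
2. *Given a stationary reversible Markov chain $(\xi_t)$ on a standard Borel space, the gaps are independent, and the law of $G_t$ is a fixed symmetric function of $(\xi_t,\xi_{t+1})$ (even parity).*
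3. *As in case 2, but the law of $G_t$ is a fixed function of $\xi_t$ (odd parity).*

*If $[n]$ is divided into $K$ intervals whose internal gap sequences are independent and 0-fair with a common parity, then the keys are $(K-1)$-fair. Mixtures of κ-fair laws with a common parity are κ-fair.*

The proof is in Appx. A. The theorem includes the model analysed by Chen et al. (2023) and their synthetic dataset with 40 localities. It also includes samples from histogram densities, and Poisson arrivals whose rate follows a reversible chain. Regimes may be infinite in number and may persist on any range of scales.

### 3.3 Prediction Error Comparison

Our main result is the following.

**Theorem 2.** *Let the keys be κ-fair, let $\mathcal F$ be a $B$-bit family, and let $0<\delta<1$. With probability at least $1-\delta$, for every $f\in\mathcal F$ there is an index $g$ with*
$$O\big(B+\kappa+\log(1/\delta)+\log n\log\log n\big)$$
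*segments such that*
$$H_g(C\epsilon)\le C\,H_f(\epsilon)\qquad\text{for all }\epsilon\ge1 .$$

Count errors below 1 as 1. Then a single $g$ matches $f$ up to constant factors in maximum error, in $MAE$, and in the mean of $\log(2+e)$, which is the cost of exponential search. Since a segment consists of three numbers, a richer model can save essentially only the bits needed to write those numbers down.

We outline the proof here and give it in full in Appx. B–D.

- **Forced comparisons.** Wherever $f$ bends, it commits to a comparison: if $f$ is accurate at four particular keys, that comparison must hold. These commitments depend on $f$ alone.
- **Few commitments give a line.** On an interval with few commitments, the keys that $f$ predicts well nearly satisfy Cauchy's functional equation. One line then does about as well as $f$.
- **Many commitments cost bits.** By fairness, no member of $\mathcal F$ can be mostly right in many more than $B$ disjoint intervals. The remaining commitments are therefore paid for by the errors of $f$ itself.
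- **All thresholds at once.** These steps handle any weighted sum of thresholds. A minimax argument and repeated halving produce one index for all of them.

### 3.4 Choosing ε

For an interval $I$, let $SegErr(I)=\min_\ell\sum_{i\in I}|\ell(x_i)-i|$, where $\ell$ ranges over lines.

**Equal-error rule.** Given $\tau$, scan from left to right. Make each segment as long as possible subject to $SegErr\le\tau$, and store its best line. Given a budget of $N$ segments, use $\tau=1$ if it meets the budget. Otherwise use bisection to find a power of two $\tau$ that meets the budget while $\tau/2$ does not.

**Theorem 3.** *The equal-error rule takes $O(n\log n\log\log n)$ arithmetic operations. Suppose the keys are κ-fair, $\mathcal F$ is a $B$-bit family, and $N\ge C(B+\kappa+\log(2/\delta))$. With probability at least $1-\delta$, the rule with budget $N$ achieves*
$$MAE\le C\Big(1+\min_{f\in\mathcal F}MAE(f)\Big).$$

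This rule estimates no means or variances and does not need to locate the localities. It does fit lines by absolute error, whereas the framework of Chen et al. (2023) calls an ε-bounded fitter. Their form can be justified as well. Let $\mathrm{wid}(I)=\min_\ell\max_{i\in I}|\ell(x_i)-i|$.

**Pluggable rule.** Make each segment $I$ as long as possible subject to $|I|\cdot\mathrm{wid}(I)\le\tau$, and give it the bound $\epsilon_I=\tau/|I|$. This needs only the feasibility test already used by the PGM-index.

**Theorem 4.** *Assume case 2 of Theorem 1, which includes all i.i.d. gaps. For a $B$-bit family, put $\bar e=1+\mathbb E\min_{f\in\mathcal F}MAE(f)$ and $N=(B+\log n)\log n$. If $\bar e$ is finite and $\tau=n\bar e/N$, the pluggable rule uses $O(N)$ segments in expectation, and*
$$\mathbb E\Big[\frac1n\sum_I|I|\,\epsilon_I\Big]=O(\bar e).$$

Thus even the certified bounds of this rule are, on average, comparable to the actual errors of the best model. Both proofs are in Appx. E.

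## 4 Ablation and Case Study

### 4.1 Ablation of the Assumptions

Fix a constant $c\ge1$ and put $L=\lceil10c\rceil$. No line has error at most $c$ on $L$ gaps of size 1 followed by $L$ gaps of size 2. The first half requires slope at least $0.8$, and the second requires slope at most $0.6$. This pattern gives three conclusions about indexes with maximum error $c$.

**The order $B$ is necessary.** Let the first $B$ gaps be independent and uniform on $\{1,2\}$, and let the rest be 1. A $B$-bit family is exact. The pattern has $\Omega_c(B)$ disjoint occurrences with probability tending to 1 as $B$ grows, and each forces a segment boundary.

**Reversibility cannot be dropped.** Repeat the pattern periodically with a uniform phase. This is a stationary hidden Markov process, and a family of $2L$ models is exact. Yet $\Omega_c(n)$ segments are needed. Seasonal data can therefore reward richer models.

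**Monotonicity cannot be dropped.** Let $x_1=1$, and let the gaps be independent and uniform on $\{n+1,2n+1\}$. Then $x_i\bmod n$ reveals $i$. The same slope argument shows that $\Omega_c(n)$ segments are needed with high probability.

### 4.2 Case Study: Fixed ε

Let $n=h^4$ with $h$ large. Among the first $n-h^2$ keys, all gaps are 1 except for one gap of size $1+h$ at a uniform location. The remaining gaps are independent, equal to $n$ with probability $1/h$ and to 1 otherwise. These keys are 1-fair.

Three segments give $MAE\le1$: two exact lines, and a constant for the last $h^2$ keys. By (4) in Appx. E, the equal-error rule achieves $MAE\le8$ with 12 segments.

Now take longest feasible segments for a fixed ε, as the PGM-index does.

Suppose $\epsilon\le h$. A gap of size $n$ followed by $5h$ unit gaps cannot lie in one segment, since the slope would be at most $(2h+1)/n$ and at least $3/5$. Disjoint stretches of $6h$ gaps in the second locality contain this pattern independently, each with probability bounded below. So $\Omega(h)$ segments are needed with probability $1-o(1)$.

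Suppose $\epsilon>h$. Then one segment covers the first locality. With probability $0.8-o(1)$, that locality has at least $n/10$ keys on each side of the special gap. Put $k=\lfloor n/20\rfloor$. For a line of slope $a$, the residuals at $i$ and $i+k$ differ by $(a-1)k+ah$ if the special gap lies between them, and by $(a-1)k$ otherwise. One of these numbers has magnitude at least $h/4$, and there are at least $k$ pairs of each kind. The total error is therefore at least $kh/8$.

Hence, with probability at least $1/2$, **every** fixed ε gives either $\Omega(n^{1/4})$ segments or $MAE=\Omega(n^{1/4})$.

## 5 Conclusions

On reversible keys, linear segments with dynamic ε match every monotone model at a constant number of segments per bit. For mean error, equalizing $SegErr$ finds such an index.

Our constants are large, and we make no claim about practical speed. The results concern prediction errors with all stored keys weighted equally. They do not cover searches that make new predictions from the keys they probe. It remains open whether the logarithmic loss in Theorem 4 is necessary.

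# Appendix

- Sec. A proves that the data models are **fair**.
- Sec. B replaces a model by a **line on one interval**.
- Sec. C treats one **weighted sum of thresholds**.
- Sec. D proves the **main theorem**.
- Sec. E analyses the **two rules**.

## A Proof of Theorem 1

**Case 1.** Swapping the two runs of gaps in a comparison reverses its inequality and leaves comparisons with disjoint hulls unchanged. This produces $2^m$ disjoint events of equal probability. Each has probability at most $2^{-m}$.

**Case 2.** Let $\pi$ be the stationary law. Let $T$ have even parity and hull $[s,t]$, so that $c=(s+t)/2$ is an integer. Given $\xi_c$, the states and gaps read rightwards from $c$ and those read leftwards are independent, by the Markov property. By reversibility and symmetry, they have the same law. The two spans in $T$ are mirror images about $c$, so $\Pr(T\mid\xi_c)\le1/2$.

For $u,v\in L^2(\pi)$, Cauchy–Schwarz and conditional independence give
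$$\big|\mathbb E[u(\xi_s)\mathbf 1_Tv(\xi_t)\mid\xi_c]\big|\le2^{-1/2}\,\mathbb E[u(\xi_s)^2\mid\xi_c]^{1/2}\,\mathbb E[v(\xi_t)^2\mid\xi_c]^{1/2}.$$
Take expectations and apply Cauchy–Schwarz again. It follows that the operator
$$(Q_Tv)(\xi)=\mathbb E[\mathbf 1_Tv(\xi_t)\mid\xi_s=\xi]$$
has norm at most $2^{-1/2}$ on $L^2(\pi)$.

The transition operator $P$ has norm 1. List the comparisons from left to right, and let $n_1,\dots,n_{m-1}$ be the distances between consecutive hulls. The probability that all hold is
$$\langle1,\,Q_{T_1}P^{n_1}Q_{T_2}\cdots P^{n_{m-1}}Q_{T_m}1\rangle\le2^{-m/2}.$$

**Case 3.** The pairs $(\xi_t,G_t)$ form a stationary reversible chain. A comparison of odd parity with hull $[s,t]$ involves only the states $s,\dots,t-1$ of this chain. Its two runs are mirror images about the state $(s+t-1)/2$. The argument of case 2 applies.

**Localities and mixtures.** At most $K-1$ of the disjoint hulls meet two localities. Discard those comparisons and multiply the bounds for the rest. For mixtures, average the bound. ∎

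## B Replacing a Model by a Line

This section is deterministic.

**Lemma 1.** *Let $y_0<\dots<y_M$, and let $D$ be an integer with $1\le D\le M/200$. Let $U\subseteq\{0,\dots,M\}$ omit at most $M/100$ positions. Suppose that*
$$y_a+y_d<y_b+y_c\quad\text{whenever }a,b,c,d\in U\text{ and }b+c=a+d+D.\tag{1}$$
*Then some increasing line $\ell$ satisfies $|\ell(y_a)-a|\le28D$ for all $a\in U$.*

*Proof.* Any three integers of diameter at most $0.9M$ have a common translate in $U$. Indeed, at least $0.1M$ translates lie in range, and at most $0.03M$ of them meet an omitted position.

Call a pair $a,a+k\in U$ a *$k$-run*, with span $y_{a+k}-y_a$. Put $L=\lceil0.6M\rceil$. For $0\le k\le L$, let $s(k)$ be the largest span of a $k$-run. Set $\theta=s(2D)$ and $\mu=s(L)/L$.

*Runs of equal length have similar spans.* Choose $z$ with $z,\,z+k-D,\,z+k+D\in U$. By (1), the span of every $k$-run lies between $y_{z+k-D}-y_z$ and $y_{z+k+D}-y_z$. These bounds differ by at most $\theta$. So every such span lies in $[s(k)-\theta,\,s(k)]$.

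*Spans are nearly linear.* For $k+k'\le L$, choosing $a,\,a+k,\,a+k+k'\in U$ shows that
$$|s(k+k')-s(k)-s(k')|\le2\theta .$$
Let $\Delta(k)=s(k)-\mu k$ and $\Delta^*=\max_k|\Delta(k)|$. For $k\le L/2$, taking $k'=k$ gives $|\Delta(k)|\le\Delta^*/2+\theta$. For $k>L/2$, taking $k'=L-k$ and using $\Delta(L)=0$ gives $|\Delta(k)|\le\Delta^*/2+3\theta$. Hence $\Delta^*\le6\theta$, and every $k$-run with $k\le L$ has span within $7\theta$ of $\mu k$.

*The tolerance is small.* By (1), every $3D$-run has span greater than $\theta$. An $L$-run contains at least $L-3D-M/50\ge3L/4$ such runs, and each gap belongs to at most $3D$ of them. Therefore $3L\theta/4\le3D\mu L$, that is, $\theta\le4D\mu$.

Finally, choose $o\in U$ within $0.1M$ of $M/2$, and set $\ell(y)=o+(y-y_o)/\mu$. Every $a\in U$ is within $L$ of $o$, so its error is at most $7\theta/\mu\le28D$. ∎

Now fix a nondecreasing $f$ and a parity $p$, and let $J=\lceil\log n\rceil$.

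For $0\le j\le J$, a comparison of parity $p$ is *$j$-forced* if it holds for every increasing sequence $u$ that satisfies $|f(u_i)-i|\le2^j$ at the positions of the comparison. A comparison is *forced* if it is $j$-forced for some $j$, and its *level* $\lambda(T)$ is the largest such $j$. These notions do not depend on the actual keys.

A *packing* of an interval $I$ is a set of forced comparisons inside $I$, no two of which share a position. Build a *greedy packing* by scanning in decreasing order of level and keeping each comparison that shares no position with those already kept.

Let $\nu_j(I)$ count the kept comparisons of level at least $j$, and call their positions *$j$-marked*. Every $j$-forced comparison in $I$ contains a $j$-marked position. Write $H^I$ for error counts restricted to $I$.

**Lemma 2.** *For all keys and every interval $I$, there is a 3-segment index $g$ on $I$, with errors below $|I|$, such that for all $0\le j\le J$,*
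$$H^I_g(2800\cdot2^j)\le400\big(H^I_f(2^j)+16\nu_j(I)\big).$$

*Proof.* Put $M=|I|-1$. At level $j$, let $\rho=2^j$, $r=2\rho+1$ and $D=4r+2\le14\rho$.

Call $a$ *inner* if $a\pm(r+1)\in I$. Call an inner position $a$ *spoiled* if $e_f(a)>\rho$, or if one of $a\pm r$, $a\pm(r+1)$ is $j$-marked. The number $\beta_j$ of spoiled positions satisfies
$$\beta_j\le H^I_f(\rho)+16\nu_j(I).$$
Let $U_j$ be the set of unspoiled inner positions.

*The set $U_j$ satisfies (1).* Otherwise there are $a,b,c,d\in U_j$ with $b+c=a+d+D$ and $x_a+x_d\ge x_b+x_c$. Choose $\sigma\in\{0,1\}$ with $a+d+\sigma\equiv p\pmod 2$, and put
$$a'=a+r,\quad d'=d+r+\sigma,\quad b'=b-r-1,\quad c'=c-r-1+\sigma .$$
Then $a'+d'=b'+c'$, and this sum has parity $p$.

Let $u$ have errors at most $\rho$ at these four positions. Then $f(u_{a'})\ge a+\rho+1>f(x_a)$, so $u_{a'}>x_a$ by monotonicity. Likewise $u_{d'}>x_d$, $u_{b'}<x_b$ and $u_{c'}<x_c$. Thus
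$$u_{a'}+u_{d'}>x_a+x_d\ge x_b+x_c>u_{b'}+u_{c'} .$$
This chain also holds for $u=x$, since $x$ is increasing, so $\{a',d'\}\ne\{b',c'\}$. We have found a $j$-forced comparison with no $j$-marked position, a contradiction.

*Choice of $g$.* Call level $j$ *regular* if $D\le M/200$ and $\beta_j\le M/200$. In that case $U_j$ omits at most $2(r+1)+\beta_j\le M/100$ positions, and Lemma 1 supplies a line $\ell_j$.

Let $j_0$ be the lowest regular level, and let $g$ be $\ell_{j_0}$ clipped to $[\min I,\max I]$. If no level is regular, let $g$ be the constant $\min I$. In both cases $g$ is nondecreasing, has at most three segments, and has errors at most $M$. It remains to show that at most $400\beta_j$ errors exceed $2800\rho$.

*Irregular levels.* If $D>M/200$, all errors are below $200D\le2800\rho$. Otherwise $\beta_j>M/200$ and $|I|\le2M\le400\beta_j$.

*Regular levels.* Let $a$ and $b$ be the first and last elements of $U_j\cap U_{j_0}$. They lie within $M/50$ of the ends of $I$. Since $j\ge j_0$, the lines $\ell_j$ and $\ell_{j_0}$ differ by at most $56D$ at $x_a$ and at $x_b$. Also,
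$$\ell_j(x_b)-\ell_j(x_a)\ge M-M/25-56D\ge0.68M .$$

For $c\in U_j$, the value $\ell_j(x_c)$ lies within $M/50+56D\le0.3M$ of the interval $[\ell_j(x_a),\ell_j(x_b)]$. Hence $x_c=(1-t)x_a+tx_b$ with $-\frac12\le t\le\frac32$. The two lines therefore differ by at most $112D$ at $x_c$, and $e_g(c)\le140D$.

Now take any $i\in I$. If $i+r+1$ is not inner, then $g(x_i)\le\max I\le i+D$. If $i+r+1\in U_j$, then $g(x_i)\le g(x_{i+r+1})\le i+141D$. The lower bound is symmetric. So $e_g(i)\le141D\le2800\rho$ unless one of $i\pm(r+1)$ is spoiled. This leaves at most $2\beta_j$ exceptions. ∎

## C One Weighted Sum of Thresholds

**Lemma 3.** *Let the keys be κ-fair. Fix a nondecreasing $f$, weights $c_0,\dots,c_J\ge0$ and an integer $m\ge1$. Put $\Phi=\sum_jc_jH_f(2^j)$ and $C_0=410000$. With probability at least $1-2^{1+\kappa/2-m/8}$, there is a $6m$-segment index $g$, with errors below $n$, such that*
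$$\sum_jc_jH_g(2800\cdot2^j)\le C_0\Phi .$$

*Proof.* If $m>n$, give every key its own segment. Otherwise define forced comparisons using the parity for which the keys are fair.

Give a forced comparison the weight $w(T)=\sum_{j\le\lambda(T)}c_j$. Let $W(I)$ be the largest total weight of a packing of $I$. It is monotone under inclusion and vanishes on singletons. Let $\tau$ be the largest number for which there are $m$ disjoint nonempty intervals with $W\ge\tau$. Neither $W$ nor $\tau$ depends on the keys.

*Upper bound for segments.* Divide $[n]$ from left to right into longest intervals with $W\le\tau$. The union of two consecutive intervals has $W>\tau$. By the choice of $\tau$, there are fewer than $2m$ intervals.

The greedy packing of $I$ has weight $\sum_jc_j\nu_j(I)\le W(I)$. Applying Lemma 2 to every interval therefore gives a $6m$-segment index with
$$\sum_jc_jH_g(2800\cdot2^j)\le400(\Phi+32m\tau).\tag{2}$$
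It suffices to show that $\Phi\ge m\tau/32$ with the stated probability. We may assume $\tau>0$.

*Lower bound for the model.* Take disjoint intervals $I_1,\dots,I_m$ with $W(I_k)\ge\tau$, and a heaviest packing of each. Independently of the keys, draw one comparison $T_k$ from the $k$-th packing. Choose $T$ with probability $w(T)/W(I_k)\le w(T)/\tau$.

Write $\Phi=\sum_i\phi_i$, where $\phi_i=\sum_{j:\,e_f(i)>2^j}c_j$. If a forced comparison $T$ fails, one of its positions $i$ has $e_f(i)>2^{\lambda(T)}$, and so $\phi_i\ge w(T)$. No position belongs to two comparisons of these packings.

Given the keys, the expected number of failures among $T_1,\dots,T_m$ is thus at most $\Phi/\tau$. By Markov's inequality,
$$\Pr(\Phi<m\tau/32)\le2\Pr(\text{at most }m/16\text{ of the }T_k\text{ fail}).\tag{3}$$

Now condition on the $T_k$ instead. Their hulls are disjoint. By fairness, the last probability is at most
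$$\binom m{\lfloor m/16\rfloor}2^{(\kappa-15m/16)/2}\le2^{0.34m+\kappa/2-15m/32}\le2^{\kappa/2-m/8}.$$
Together with (2) and (3), this proves the lemma. ∎

## D Proof of Theorem 2

Apply Lemma 3 to every $f\in\mathcal F$ and every weight vector in $\{1,2^{-1},\dots,2^{-2J}\}^{J+1}$, with
$$m=\Big\lceil8\big(B+1+\kappa/2+\log(1/\delta)+(J+1)\log(2J+1)\big)\Big\rceil .$$
With probability at least $1-\delta$, all applications succeed. Fix such keys and any $f\in\mathcal F$. Put
$$h_j=\max\{1,H_f(2^j)\},\qquad v_j(g)=H_g(2800\cdot2^j)/h_j .$$
We consider only indexes whose errors are below $n$.

**A good mixture.** Given a probability vector $(q_j)$, round each $q_j/h_j$ up to the nearest allowed weight $c_j$. Then
$$\sum_jc_jh_j\le2+(J+1)n2^{-2J}\le3 .$$
So some $6m$-segment index satisfies $\sum_jq_jv_j(g)\le3C_0$.

Only finitely many vectors $v(g)$ are possible. By the minimax theorem, some convex combination of them has all coordinates at most $3C_0$. By Carathéodory's theorem, it can be taken to use at most $J+2$ indexes.

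Let $R$ be the least power of two with $R\ge J+2$. Take $\lfloor2R\alpha\rfloor$ copies of each index, where $\alpha$ is its coefficient. This gives at least $R$ copies, and we keep exactly $R$. Their average value of each $v_j$ is at most $6C_0$.

**Merging two indexes.** We use the theorem of Hobby & Rice (1965): for any $d$ integrable functions on an interval, some $\pm1$-valued function with at most $d$ sign changes is orthogonal to all of them.

Let position $i$ occupy the cell $(i-1,i)$. Associate with an index $J+2$ step functions: the indicators of $e(i)>2800\cdot2^j$ for $0\le j\le J$, and the indicator that a segment starts at $i$.

Given two indexes, apply the theorem to the differences of their step functions. Use the first index on positive cells and the second on negative cells. If the sign changes inside a cell, give that key an exact segment of its own.

By orthogonality, each $v_j$ of the merged index is at most the average of the two original values. Its number of segments is at most their average plus $2(J+2)$, since each sign change creates at most two new starts.

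**Conclusion.** Merge the $R$ indexes in pairs for $\log R$ rounds. The result has at most $6m+2(J+2)\log R$ segments and satisfies $v_j\le6C_0$ for all $j$.

If $H_f(2^j)=0$ for some $j\le J$, take the least such $j$. At most $6C_0$ keys have error above $2800\cdot2^j$, and we give each an exact segment. This adds at most $12C_0$ segments. Now
$$H_g(2800\cdot2^j)\le6C_0H_f(2^j)\qquad(0\le j\le J).$$

For $1\le\epsilon\le2^J$, taking $j=\lceil\log\epsilon\rceil$ gives $H_g(5600\epsilon)\le6C_0H_f(\epsilon)$. For larger ε, the left side is zero. ∎

## E Analysis of the Two Rules

Write $Err(g)=n\cdot MAE(g)$. Take $c_j=2^j$ in Lemma 3, so that $\Phi\le2Err(f)$. Every $e<n$ satisfies
$$e\le2800\Big(1+\sum_{j:\,2800\cdot2^j<e}2^j\Big).$$
A union bound over $\mathcal F$ gives the following.

**Corollary.** *With probability at least $1-2^{B+1+\kappa/2-m/8}$, some $6m$-segment index has $MAE=O(1+\min_{f\in\mathcal F}MAE(f))$.*

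### E.1 Proof of Theorem 3

Let $g$ be any index with at most $N/4$ segments. Group the segments that the rule produces at threshold $\tau$ into consecutive pairs. The union of each pair has $SegErr>\tau$.

At most $N/4-1$ pairs cross a boundary of $g$, and there are at most $Err(g)/\tau$ other pairs. The rule therefore produces at most $N/2+2Err(g)/\tau$ segments.

So every $\tau\ge4Err(g)/N$ meets the budget. The chosen threshold is either 1 or less than $8Err(g)/N$. The output has at most $\min\{n,N\}$ segments, each of total error at most $\tau$. Hence it satisfies
$$MAE\le\max\{1,\ 8\,MAE(g)\}.\tag{4}$$
The Corollary with $m=\lfloor N/24\rfloor$ now gives the error guarantee.

A best line for absolute error can be computed in linear time (Imai et al., 1989). Doubling and bisection find a segment of length $L$ in $O(L\log(2L))$ operations, so one pass takes $O(n\log n)$. Every $\tau\ge n^2$ yields one segment, so bisection over powers of two needs $O(\log\log n)$ passes. ∎

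### E.2 Proof of Theorem 4

We first show that a reversible process cannot often leave a line and return to it without also often leaving it for good.

**Lemma 4.** *Assume case 2 of Theorem 1. Let $V$ consist of $3L$ consecutive positions, with middle third $V^\circ$. Let $\mathcal E$ be the event that some line has error at most $\epsilon$ at all but at most $L/10$ positions of $V$. Then*
$$\Pr(\mathrm{wid}(V^\circ)>100\epsilon)\le4\Pr(\mathcal E^c).$$

*Proof.* The claim is immediate if $L<10$ or $\epsilon>L/100$. Otherwise a line witnessing $\mathcal E$ is increasing. Write its inverse as $z(i)=\alpha+\mu i$, so that $|x_i-z(i)|\le\epsilon\mu$ at the positions it fits.

Suppose a second sequence also satisfies $\mathcal E$, with witness $z'$ of slope $\mu'$, and agrees with $x$ on an outer third of $V$. Both witnesses fit two positions of that third that are at least $0.7L$ apart. At these positions, $|z-z'|\le\epsilon(\mu+\mu')$. Hence
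$$0.7L\,|\mu-\mu'|\le2\epsilon(\mu+\mu').$$
It follows that $\mu'\le2\mu$, and that $|z-z'|\le29\epsilon\mu$ throughout $V$. So the second sequence is within $31\epsilon\mu$ of $z$ at all but at most $L/10$ positions.

Extend the stationary process to $\mathbb Z$, and reveal its states and gaps from left to right. By Doob's maximal inequality, the conditional probability of $\mathcal E^c$ reaches $1/2$ at some position of $V$ with probability at most $2\Pr(\mathcal E^c)$. The same holds from right to left. Suppose neither happens. In particular, $\mathcal E$ holds, with some witness $z$.

Fix $t\in V^\circ$. Given $\xi_t$, the two outward gap sequences have a common law. Under this law, more than half of all sequences preserve $\mathcal E$ when substituted to the right of $x_t$. More than half preserve it when substituted to the left. Some sequence therefore does both. Let $\gamma_s$ denote its partial sums.

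Each substitution leaves an outer third unchanged. So for some $s\in[L]$,
$$|x_t+\gamma_s-z(t+s)|\le31\epsilon\mu,\qquad|x_t-\gamma_s-z(t-s)|\le31\epsilon\mu .$$
Averaging gives $|x_t-z(t)|\le31\epsilon\mu$. This holds for every $t\in V^\circ$, so $\mathrm{wid}(V^\circ)\le31\epsilon$. ∎

We now count the segments of the pluggable rule, whose number we call $N_\tau$. For each power of two $L$ with $2\le L\le4n$, take the windows of $3L$ positions that start at multiples of $L/2$ and meet $[n]$. Each position lies in six windows of each size. Only $O(\log n)$ windows extend outside $[n]$.

Group the segments into consecutive pairs. The union $P$ of a pair satisfies $|P|\cdot\mathrm{wid}(P)>\tau$. Choose $L$ with $L/4<|P|\le L/2$, and assign $P$ to a window of that size whose middle third contains it. Each window receives at most four pairs.

A window inside $[n]$ that receives a pair has $\mathrm{wid}(V^\circ)>2\tau/L$. Lemma 4 with $\epsilon=\tau/(50L)$ therefore gives
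$$\mathbb EN_\tau=O(\log n+\mathbb EZ),$$
where $Z$ counts the windows inside $[n]$ for which $\mathcal E$ fails.

Let $g$ be any index, with $N_g$ segments. Only $O(N_g\log n)$ windows cross its boundaries. Every other window counted by $Z$ has more than $L/10$ positions with $e_g(i)>\tau/(50L)$. Summing over powers of two, the number of such windows is at most
$$\sum_i\ \sum_{L>\tau/(50e_g(i))}\frac{60}L\le\frac{6000\,Err(g)}\tau .$$

Take $g$ from the Corollary, with $m=O(B+\log n)$ and failure probability at most $1/n$. On failure, take $n$ exact segments. Then
$$\mathbb EN_\tau=O\big((B+\log n)\log n+n\bar e/\tau\big)=O(N).$$
Finally, $\sum_I|I|\,\epsilon_I=\tau N_\tau$, which has expectation $O(n\bar e)$. ∎
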